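# The Cost of Collecting Many Attributes with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator often wants to learn something about each of many attributes under a single local differential privacy (LDP) budget. The standard solution, used in Harmony, has every user report on one sampled attribute. This is known to be optimal for tasks such as mean estimation and wasteful for sparse data, but existing results do not cover general tasks. We determine the number of users needed for *arbitrary* tasks on $d$ independent attributes, when $\epsilon\le1$ and each user reports once. The characterization is tight up to logarithmic factors and a small change in the failure probability. For $d$ copies of one task the answer is $db/\epsilon^2$, where $b$ users suffice for a single copy if each sends one bit at the much weaker privacy level $\log(2d)$. As consequences, we identify the tasks for which sampling is optimal, and show that its cost per attribute is at most quadratically suboptimal. We also show that, with sufficiently many attributes, one-bit protocols gain almost nothing by giving up privacy at constant $\epsilon$.

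## 1. Introduction

A smart device holds many attributes, such as settings, usage counts and response times. Under LDP, one randomized report must protect all of them together. Nguyên *et al.* [1] handle this in their system Harmony by having each user pick one of her $d$ attributes and spend her whole budget on a one-bit report about it. Then $d$ attributes cost $d$ times as many users as one. They apply this rule to means, frequencies and gradients, and it can be used for any other task as well.

Whether it *should* be used for any task is a direct-sum question: can several tasks be solved together with fewer users than they need separately? For mean estimation the answer is no [2, 3]. For rare events it is yes, because one report can cover many attributes that are usually zero [4]. These results rely on the form of the particular task. They leave open the general case, which includes tests, nonlinear functionals, and optimization with long chains of adaptive queries.

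We answer the question for all tasks on independent attributes. Let $b_K$ be the number of users needed for one task when each sends a single bit under $(\log K)$-LDP. Up to logarithmic factors, the numbers of users for $d$ copies of the task are

$$\text{attribute sampling: }\ \frac{d\,b_2}{\epsilon^2},\qquad\qquad\text{best possible protocol: }\ \frac{d\,b_{2d}}{\epsilon^2}.$$

Thus the optimal protocol performs like attribute sampling in which the sampled bit has a privacy budget of $\log(2d)$, slowed down by $1/\epsilon^2$. Nevertheless, it satisfies pure $\epsilon$-LDP for the entire tuple. Theorem 1 gives the general form, in which the $d$ tasks may all differ.

The main difficulty is the lower bound. A joint protocol may ask each user a faint question about every attribute. We must compress the long, adaptive sequence of faint questions about one attribute into nearly as few one-bit reports as its share of the total information.

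### 1.1 An Example Use Case

Suppose that a manufacturer wants, for each of $d$ independent measurements, a threshold exceeded by roughly a fraction $p$ of devices. Sampling needs about $d/(p^2\epsilon^2)$ users. Our characterization reduces the problem to a short calculation about a single attribute, and gives the optimum $(d/p+1/p^2)/\epsilon^2$. For the means of the same measurements, it shows that sampling cannot be improved.

Section 2 defines the model and states the main theorem. Section 3 gives the joint protocol. Section 4 proves the compression theorem, and Section 5 derives the lower bound from it. Section 6 gives applications, Section 7 discusses earlier work, and Section 8 concludes.

## 2. Preliminaries

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $Ph$ | Mean of $h(x)$ for $x\sim P$ |
| $\operatorname{clip}_I(y)$ | Point of the interval $I$ nearest to $y$ |
| $\log$ | Natural logarithm |
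| $C$ | A sufficiently large absolute constant, which may change between uses |
| $\delta$ | A slack parameter in $(0,1/2]$ |

Distances between distributions are in total variation.

**Definition 1 ($\epsilon$-LDP).** A randomizer $f$ is $\epsilon$-LDP if $\Pr[f(x)\in O]\le e^\epsilon\Pr[f(x')\in O]$ for all inputs $x,x'$ and all events $O$.

A *protocol* contacts a fixed number of users, once each. Their data are independent draws from an unknown distribution. The aggregator chooses each user's randomizer from public coins and the earlier reports. Such protocols are called sequentially interactive.

A *task* consists of a finite domain, a family of distributions on it, and a finite set of answers. For each distribution in the family, some answers are designated as correct. A protocol has *error* $\alpha$ if, under every distribution in the family, it answers incorrectly with probability at most $\alpha$.

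Fix tasks $\mathcal T_1,\dots,\mathcal T_d$ whose domains have size at most $k\ge2$. We compare two quantities.

1. **Joint cost.** Users hold tuples drawn from $P_1\times\dots\times P_d$, with $P_j$ in the family of $\mathcal T_j$. A joint protocol has error $\alpha$ if each of its $d$ answers is incorrect with probability at most $\alpha$. Let $n_\epsilon(\alpha)$ be the fewest users of such a protocol whose randomizers are $\epsilon$-LDP for the whole tuple.

2. **Separate cost.** For integers $b\ge0$ and $K\ge2$, a *$(b,K)$-protocol* has $b$ users, each sending one bit through a $(\log K)$-LDP randomizer. Let
$$S(\alpha)=\min\Big\{\sum_j b_j+\max_j K_jb_j\ :\ \text{each }\mathcal T_j\text{ has a }(b_j,K_j)\text{-protocol with error }\alpha\Big\}.$$

The maximum in $S(\alpha)$ says that a task receiving a fraction $q$ of the users may use privacy level about $\log(1/q)$ at no extra cost.

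**Theorem 1.** *Let $0<\epsilon\le1$.*

*(a) If $S=S(\alpha)$ is finite, then*
$$n_\epsilon(\alpha+\delta)\le\frac{C\,S}{\delta\epsilon^2}\,\log^4\frac{S+2}{\epsilon\delta},$$
*and the joint protocol takes one bit from each user.*

*(b) If $n=n_\epsilon(\alpha)$ is finite, then*
$$S(\alpha+\delta)\le\Big(\epsilon^2n+\min\{d,\epsilon^2n\}\log k\Big)\Big(\frac{\log(n+2)}{\delta}\Big)^{C},$$
*and this bound is attained with every $K_j\le2d$.*

Both proofs pass through an intermediate model.

**Definition 2 (weak protocol).** A weak protocol of *length* $T$ and *step size* $\gamma\le1$ uses public coins and earlier answers to choose queries $h_1,\dots,h_T$ with $\|h_t\|_\infty\le\gamma$. The answer to $h_t$ has conditional mean $Ph_t$. In a *binary* weak protocol the answer lies in $\{-1,1\}$. In a *Gaussian* one it has law $\mathcal N(Ph_t,1)$. The *size* of the protocol is $T\gamma^2$, and the *energy* of a run is $\sum_tP(h_t^2)$.

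A Gaussian query $h$ can be *split* into $m$ queries $h/\sqrt m$, by adding their answers and dividing by $\sqrt m$. Splitting preserves size and energy.

**Remark.** Part (b) also bounds protocols that must work for dependent attributes. In part (a), independence is needed for accuracy (see Section 6), while privacy holds for every input. We make no claim about fully interactive protocols, which may question a user repeatedly in an arbitrary way.

## 3. Combining Single-Attribute Protocols

This section proves Theorem 1(a). We first replace each one-bit protocol by a weak protocol of small energy. We then let every user advance all $d$ weak protocols at once.

### 3.1 Replacing Bits by Weak Queries

Consider a user who sends 1 with probability $a(x)$. To imitate her, we need a coin that shows 1 with probability $Pa$. Estimating a small mean $Pa$ precisely is expensive, so we do it only occasionally, in the manner of a Bernoulli factory [5].

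Let $\Lambda$ be a logarithmic parameter. For a function $u\ge0$, put $U=\max\{1,\|u\|_\infty\}$. To *estimate* $Pu$, ask the query $\gamma u/U$ a total of $\lceil C\Lambda U^2/\gamma^2\rceil$ times, and multiply the average answer by $U/\gamma$.

> **Algorithm 1: Flip$(u)$**
> 1. If the recursion depth exceeds $\Lambda$, return 0. Otherwise obtain an estimate $\hat u$ of $Pu$.
> 2. If $\hat u\ge1/4$, obtain a fresh estimate $\hat u'$. Return 1 with probability $\operatorname{clip}_{[0,1]}(\hat u')$, and 0 otherwise.
> 3. Otherwise, return 0 with probability $1/2$ and Flip$(2u)$ with probability $1/2$.

To imitate the user, first estimate $Pa$. Output Flip$(a)$ if the estimate is at most $1/2$, and $1-{}$Flip$(1-a)$ otherwise.

**Lemma 1.** *Consider a $(b,K)$-protocol with $b\ge1$. Let $0<\gamma\le1$ and $\Lambda\ge C\log(bK/\delta)$. There is a weak protocol, binary or Gaussian as desired, with step size $\gamma$ and length at most $C\Lambda^2Kb/(\delta\gamma^2)$. Under every $P$, its output is within distance $\delta$ of the original output, and its expected energy is at most $C\Lambda^2b$.*

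*Proof.* An estimate is unbiased and sub-Gaussian with variance proxy $1/(C\Lambda)$. Call it accurate if its error is at most $1/8$. It is inaccurate with probability at most $e^{-\Lambda}$. If $Pu\in[1/8,7/8]$, clipping it to $[0,1]$ changes its mean by at most $e^{-\Lambda}$.

While all estimates are accurate, every call has $Pu\le3/4$. Indeed, the first call has $Pu\le5/8$, and Line 3 is reached only if $Pu\le3/8$. Line 2 is used only if $Pu\ge1/8$. Line 3 preserves the desired probability, since $\frac12P(2u)=Pu$. Hence each imitated bit has the correct law up to $C\Lambda2^{-\Lambda}$.

Depth $l$ is reached with probability at most $2^{-l}$, and there $U\le2^l$. Privacy gives $\|u\|_\infty\le K\min u\le K\,Pu$, so also $U\le K$. An estimate at depth $l$ therefore has energy at most $C\Lambda P(u^2)\le C\Lambda2^l$ and length at most $C\Lambda2^lK/\gamma^2$.

Sum over depths and users. Up to the first inaccurate estimate, the expected energy is at most $C\Lambda^2b$ and the expected length is at most $C\Lambda^2Kb/\gamma^2$. Stop the run at the length in the statement. By Markov's inequality and the bounds above, the total error is at most $\delta$. Runs with an inaccurate estimate have probability at most $C\Lambda be^{-\Lambda}$ and energy at most $C\Lambda^2Kb/\delta$, so they add at most 1 to the expected energy. ∎

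### 3.2 One Report for All Attributes

Take protocols attaining $S=S(\alpha)>0$. Tasks with $b_j=0$ need no users and can be ignored. Put $\Lambda=C\log(S/(\epsilon\delta))$ and $\gamma=\epsilon/(20\Lambda)$. Apply Lemma 1 with binary answers and slack $\delta/2$.

Pad the resulting protocols with zero queries to a common length $T=\lceil C\Lambda^2S/(\delta\gamma^2)\rceil$. We take the constant large enough that their expected energies sum to at most $T\gamma^2$. Random delays, as in packet scheduling [6], then spread this energy evenly over time.

> **Algorithm 2: Joint Collection**
> 1. Draw independent uniform delays in $\{0,\dots,T-1\}$, one per attribute.
> 2. In each of $2T$ rounds, let $h_j$ be the current query of the $j$-th delayed protocol, or $0$ if that protocol is not running. Repeat the following with new users until one reports 1:
>    - Draw a public uniform vector $z\in\{-1,1\}^d$.
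>    - The user computes $w=\prod_j(1+z_jh_j(x_j))$ and $\bar w=\operatorname{clip}_{[1-\epsilon/4,\,1+\epsilon/4]}(w)$. She reports 1 with probability $\bar w/2$.
>
>    For the accepted $z$, give $z_j$ to protocol $j$ as its answer.
> 3. Stop after $16T$ users if the rounds have not finished.

**Lemma 2.** *Algorithm 2 is $\epsilon$-LDP. For independent attributes, its output is within distance $CTe^{-\Lambda}$ of independent runs of the weak protocols.*

*Proof.* Both reports have probability in $[\frac12-\frac\epsilon8,\frac12+\frac\epsilon8]$, which proves privacy. Each user accepts with probability at least $3/8$, so Line 3 interrupts the run with probability at most $e^{-2T}\le e^{-\Lambda}$.

Consider the ideal process in which the weak protocols run independently. In one round, its answer vector has density $\prod_j(1+z_jP_jh_j)$ relative to the uniform law. By independence of the attributes, this density equals $\mathbb E_xw$. The algorithm uses the normalization of $\mathbb E_x\bar w$. Given the current queries, the two laws are thus within distance $\mathbb E_{x,z}|w-\bar w|$. It suffices to bound the mean of this quantity along the ideal process.

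Fix a round, and let $Q=\sum_jh_j(x_j)^2$ for a new user $x$. In the ideal process the summands are independent and lie in $[0,\gamma^2]$. Because of the delays, $\mathbb EQ$ is at most the total expected energy divided by $T$, hence at most $\gamma^2$. Therefore $\mathbb Ee^{Q/\gamma^2}\le e^{e-1}$, and $\Pr[Q>\Lambda\gamma^2]\le6e^{-\Lambda}$.

We always have $\mathbb E_z|w-\bar w|\le\mathbb E_z|w-1|\le2$. Now suppose $Q\le\Lambda\gamma^2=\epsilon^2/(400\Lambda)$. Since $|\log w-\sum_jz_jh_j(x_j)|\le Q$, clipping requires $|\sum_jz_jh_j(x_j)|>\epsilon/10$. By Hoeffding's inequality, this has probability at most $2e^{-2\Lambda}$. Also $\operatorname{Var}_zw\le e^Q-1\le1/2$, so Cauchy–Schwarz gives $\mathbb E_z|w-\bar w|\le e^{-\Lambda}$. Each round therefore contributes at most $13e^{-\Lambda}$. ∎

Our choice of $\Lambda$ makes $CTe^{-\Lambda}\le\delta/2$. The algorithm uses $16T=O(\Lambda^4S/(\delta\epsilon^2))$ users. This proves Theorem 1(a).

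## 4. Compressing Weak Protocols

This section proves a converse to Lemma 1.

**Theorem 2.** *Let $\mathcal G$ be a Gaussian weak protocol of length $T$ and size $N$. Let $E\ge1$ and $K\ge2$ satisfy $N\le KE$. There is a $(b,K)$-protocol with*
$$b\le C\delta^{-2}E\log^{12}(2TE/\delta)$$
*whose output, under every $P$, is within distance $\delta+\Pr[\text{the energy of }\mathcal G\text{ exceeds }E]$ of the output of $\mathcal G$.*

**Why one scale is not enough.** Following Barak *et al.* [7], one might cut the run into blocks of unit energy and sample each block by rejection, using a few users. This fails for rare values. A block may query the indicator of a set of mass $p$ for $1/p$ steps. Its answers are then at distance about $\sqrt p$ from pure noise, yet a few users include a member of the set with probability only $O(p)$.

Rare values must therefore be treated over longer blocks, and we use nested blocks at all scales. A second difficulty is that suitable block boundaries depend on the unknown $P$. We must find them with few users and without biasing the later answers.

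### 4.1 Layers, Blocks and Alarms

**Parameters.** For a large constant $C_0$, put
$$\Lambda=C_0\log(2TE/\delta),\qquad\eta=\Lambda^{-3},\qquad L=\lceil\log_2(32\Lambda^7E/\delta)\rceil,\qquad r_l=\min\{2^l,\sqrt{K2^l}\}.$$
Then
$$r_0=1,\qquad r_l\le2r_{l-1},\qquad\max\{r_l,\,r_l^2/K\}=2^l.\tag{1}$$

Pad the length of $\mathcal G$ to a power of two. Then split each step into as many parts as the least power of two exceeding $\Lambda^7$. Let $T_1\le4\Lambda^7T$ be the new length and $h_t$ the new queries. Put $g_t=\sqrt{L+1}\,h_t$, and let $\gamma_1$ be $\sqrt{L+1}$ times the new step size. With $\xi=T_1e^{-\Lambda}$, a large $C_0$ ensures
$$L+1\le\Lambda,\qquad\log_2T_1\le\Lambda,\qquad\gamma_1\le\eta,\qquad T_1\gamma_1^2\le2\Lambda KE,\qquad8^L\xi\le\delta/\Lambda^2.\tag{2}$$

**The randomizer.** Every user receives a function $u$ with values in $[0,1]$. She sends a bit $B$ with mean $\frac12\big(\frac1K+(1-\frac1K)u(x)\big)$. This is $(\log K)$-LDP. The estimate $Z=(2B-\frac1K)/(1-\frac1K)$ satisfies
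$$\mathbb EZ=Pu,\qquad|Z|\le4,\qquad\mathbb EZ^2\le10\,(Pu+1/K).\tag{3}$$

We now define an ideal process, which Section 4.2 will sample.

**Layers.** Each level $l\in\{0,\dots,L\}$ has a current *block* of consecutive steps. When a block starts, new blocks also start at all lower levels.

At step $t$, place each value $x$ in the lowest *layer* $l$ for which
$$g_t(x)^2+\sum_{t'} g_{t'}(x)^2\le\eta^2r_l^2.$$
Here the sum is over the earlier steps $t'$ of the current level-$l$ block at which $x$ was in layer $l$. If there is no such $l\le L$, place $x$ in layer $L+1$. Let $g_t^l(x)$ equal $g_t(x)$ if $x$ is in layer $l$, and 0 otherwise.

Each step has conditionally independent answers $Y_t^0,\dots,Y_t^L$. The law of $Y_t^l$ is $\mathcal N(Pg_t^l,1)$ if layer $l$ is *on*, and $\mathcal N(0,1)$ if it is *off*. The protocol $\mathcal G$ receives $(L+1)^{-1/2}\sum_lY_t^l$.

For a level-$l$ block starting after step $s$, let $D_l(t)$ be the set of values that were in layer $l$ or higher at some step in $(s,t]$. For $l\ge1$, such a value was refused by layer $l-1$. Hence
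$$\sum_{s<t'\le t}g_{t'}(x)^2>\eta^2r_{l-1}^2\qquad\text{for all }x\in D_l(t).\tag{4}$$

**Alarms.** Put $F_l(t)=r_lP(D_l(t))$, which is nondecreasing within a block. After each step, every level $l\ge1$ runs a *test*. The test uses $\lceil C\Lambda^32^l\rceil$ new users and the estimates (3) to form an unbiased estimate $\hat F_l(t)$. Call it *accurate* if
$$\big|\min\{\hat F_l(t),3\}-\min\{F_l(t),3\}\big|<\frac1{2\Lambda}.$$
A test is inaccurate with probability at most $e^{-\Lambda}$. For $F_l(t)\le4$ this follows from Bernstein's inequality, (1) and (3). For larger values it follows because $\hat F_l(t)$ is stochastically increasing in $F_l(t)$.

Let $j(t)$ be such that $t/T_1$ is an odd multiple of $2^{-j(t)}$. The test raises an *alarm* if
$$\hat F_l(t)>\theta(t),\qquad\text{where }\theta(t)=1+j(t)/\Lambda\in[1,2].$$
These unequal thresholds will let us find the first alarm without running most of the tests.

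**Blocks.** A level-0 block is *complete* at step $T_1$. A block of level $l\ge1$ is complete at the earliest of three times: its first level-$l$ alarm, the completion of its second level-$(l-1)$ block, and step $T_1$.

Fix a history at which a level-$l$ block starts, and disregard the alarms and block boundaries of higher levels. Let $\mu_l$ be the law of the answers and block boundaries until this block is complete, when layers $0,\dots,l$ are on and the others are off. Define $\nu_l$ in the same way, but with layer $l$ also off.

Thus $\nu_0$ is pure noise. For $l\ge1$, a sample from $\nu_l$ consists of two successive samples from $\mu_{l-1}$, cut at the first level-$l$ alarm.

For a block $(s,\tau]$, write $v(x)=(g_t^l(x))_{s<t\le\tau}$, $y=(Y_t^l)_{s<t\le\tau}$ and $f=Pv$. The two laws differ only in the conditional means of $Y_t^l$, and $\tau$ is a bounded stopping time. Therefore
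$$\frac{d\mu_l}{d\nu_l}=e^{\langle f,y\rangle-\|f\|^2/2}=\mathbb E_G\,e^{\langle f,y\rangle+\mathrm i\langle f,G\rangle},\tag{5}$$
where $G$ is an independent standard Gaussian vector. The last exponent is linear in $P$, so users can estimate it without bias.

### 4.2 Proposed Sampler

> **Algorithm 3: Sample$(l)$**
> 1. If the current history has reached step $T_1$, return the empty block.
> 2. If $l=0$, propose pure noise up to step $T_1$.
> 3. If $l\ge1$, call Sample$(l-1)$ twice in succession. Cut the result at the time found by the *search* below.
> 4. Run the *acceptance step* below. If it accepts, return the proposal. Otherwise discard the proposal and start again.

**Search.** Suppose that the two calls cover $(s,e]$. Starting from $(0,T_1]$, repeatedly halve the current interval at its midpoint $t$:

- If $t\le s$, keep the right half.
- If $t\ge e$, keep the left half.
- Otherwise run the level-$l$ test for step $t$. Keep the left half if it raises an alarm, and the right half if not.

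Cut at the single step $\tau$ that remains.

**Acceptance step.** Put $\rho(x)=\eta+\eta r_l\mathbf 1\{x\in D_l(\tau-1)\}$. Then $\|v(x)\|\le\rho(x)\le2\eta r_l$. Draw $G$ publicly, and let
$$H(x)=\operatorname{clip}\langle v(x),y\rangle+\mathrm i\operatorname{clip}\langle v(x),G\rangle,$$
with both parts clipped to $[-\Lambda\rho(x),\Lambda\rho(x)]$. Taking positive and negative parts, write $H=2\Lambda\eta r_l\sum_{q=0}^3\mathrm i^qu_q$, where each $u_q$ has values in $[0,1]$.

Contact a Poisson number of users with mean $m=\Lambda2^l$. Each is assigned a uniform $q$ and reports on $u_q$. This yields the unbiased estimate $Z'=8\Lambda\eta r_l\mathrm i^qZ$ of $PH$. Accept with probability
$$\operatorname{clip}_{[0,1]}\Big(\frac{\operatorname{Re}\prod(1+Z'/m)}{1+1/\Lambda}\Big),$$
where the product is over these users.

### 4.3 Guarantees

**Lemma 3.** *Let $l\ge1$. If the two recursive calls have exactly the law $\mu_{l-1}$, then the proposal is within distance $\xi$ of $\nu_l$.*

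*Proof.* Imagine running the tests at all steps in $(s,e)$, with the search reading only those it needs. All are accurate except with probability $\xi$. Assume that they are.

Suppose the search keeps the right half of an interval $(a,a']$ because the test at its midpoint $t$ is silent. Every step $t'>s$ in $(a,t)$ has $j(t')>j(t)$. Also $F_l(t')\le F_l(t)<\theta(t)+\frac1{2\Lambda}$. Hence $\hat F_l(t')<\theta(t)+\frac1\Lambda\le\theta(t')$, and no alarm is skipped.

The left endpoint always stays below $e$. The right endpoint is always an alarm time or at least $e$. So $\tau$ is the smaller of $e$ and the first alarm time, as in the definition of $\nu_l$. ∎

**Lemma 4.** *Suppose the proposal has law $\nu_l$. For every set $O$ of blocks,*
$$\Big|\Pr[\text{the proposal lies in }O\text{ and is accepted}]-\frac{\mu_l(O)}{1+1/\Lambda}\Big|\le C\xi.$$

*Proof.* Call a block *good* if

$$\text{(i) } F_l(\tau-1)\le3,\qquad\text{and}\qquad\text{(ii) } P\big(|\langle v,y\rangle|-\Lambda\rho\big)_+\le e^{-\Lambda}.$$

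We first show that a block is good except with probability $2\xi$, under both $\nu_l$ and $\mu_l$.

Condition (i) is trivial if $l=0$ or $\tau=s+1$. Otherwise the test at $\tau-1$ was silent, so (i) holds if that test was accurate. Under (i), we have $\|f\|\le P\rho\le4\eta$.

For (ii), fix $x$ and write $y$ as standard Gaussian noise plus its conditional mean. The noise contribution to $\langle v(x),y\rangle$ is a martingale with total conditional variance at most $\eta^2r_l^2$. So its partial sums are all at most $\lambda\eta r_l$ in absolute value, except with probability $2e^{-\lambda^2/2}$. Before step $\tau$ they vanish unless $x\in D_l(\tau-1)$.

The noise at step $\tau$ contributes at most $\lambda\eta$, except with probability $2T_1e^{-\lambda^2/2}$. Under (i), the conditional means contribute at most $\rho(x)\|f\|\le\rho(x)$. Thus
$$\Pr\big[\text{(i) holds and }|\langle v(x),y\rangle|>(\lambda+1)\rho(x)\big]\le4T_1e^{-\lambda^2/2}.$$
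Integrate over $\lambda\ge\Lambda-1$ and use $\rho\le2\eta r_l$. The left side of (ii), restricted to the event (i), then has mean at most $e^{-2\Lambda}$. Markov's inequality gives the claim.

Now fix a good block, and put $\zeta=\langle f,y\rangle+\mathrm i\langle f,G\rangle$. We have $|PH|\le2\Lambda P\rho\le8/\Lambda^2$. By (ii), $|\operatorname{Re}(\zeta-PH)|\le e^{-\Lambda}$. Since $\langle v(x),G\rangle$ is Gaussian with standard deviation at most $\rho(x)$, also $\mathbb E_G|\operatorname{Im}(\zeta-PH)|\le e^{-\Lambda}$. The exponential function is $e$-Lipschitz where the real part is at most 1. So by (5),
$$\Big|\mathbb E_G\operatorname{Re}e^{PH}-\frac{d\mu_l}{d\nu_l}\Big|\le6e^{-\Lambda}.$$

Finally, $Pu_q\le2/r_l$. By (1) and (3), $|Z'|\le32\cdot2^l/\Lambda^2$ and $\mathbb E|Z'|^2\le C2^l/\Lambda^4$. Lemma 10 in the appendix, with $\kappa=1/\Lambda$, now applies for each $G$. It shows that a good block is accepted with probability within $7e^{-\Lambda}$ of $(1+1/\Lambda)^{-1}d\mu_l/d\nu_l$. Integrate this over the good blocks in $O$. ∎

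**Lemma 5.** *Started at step 0, Sample$(L)$ has output within distance $\delta/4$ of $\mu_L$. It contacts at most $C\Lambda^52^L$ users in expectation.*

*Proof.* Let $\Delta_l$ be the largest distance between Sample$(l)$ and $\mu_l$ over all starting histories. Let $U_l$ be the largest expected number of users. Put $\Delta_{-1}=U_{-1}=0$.

By Lemmas 3 and 4, one trial satisfies the inequality of Lemma 4 with right side $2\Delta_{l-1}+C\xi$. As long as this is at most $1/(2\Lambda)$, a trial succeeds with probability at least $(1+2/\Lambda)^{-1}$. Conditioning on success then gives $\Delta_l\le4(2\Delta_{l-1}+C\xi)$. By induction and (2), the proviso holds at every level, and $\Delta_l\le C8^l\xi\le\delta/(8\Lambda)$.

A trial makes at most two recursive calls, at most $\Lambda$ tests and one acceptance step. By Wald's identity,
$$U_l\le(1+2/\Lambda)\big(2U_{l-1}+C\Lambda^42^l\big).$$
Since $L+1\le\Lambda$, this gives $U_L\le C\Lambda^52^L$. ∎

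**Lemma 6.** *Under $\mu_L$ started at step 0, the answers given to $\mathcal G$ are within distance $\delta/4+\Pr[\text{the energy of }\mathcal G\text{ exceeds }E]$ of a full run of $\mathcal G$.*

*Proof.* Let $\mu^*$ be the process obtained from $\mu_L$ by adding $Pg_t^{L+1}$ to the mean of $Y_t^L$. Under $\mu^*$, the protocol $\mathcal G$ receives exactly its true answers until the top block is complete. All tests are accurate except with probability $L\xi\le\delta/8$.

*The top block reaches $T_1$.* Define the weight of a block as $\sum_t\big(P(g_t^2)+\gamma_1^2/K\big)$, summed over its steps. We claim that, if all tests are accurate, a level-$l$ block completed before $T_1$ has weight at least $\eta^22^l/8$.

This is vacuous for $l=0$, and it follows by induction if the block contains two completed sub-blocks. Otherwise the block ends with an alarm at some step $\tau$, so $P(D_l(\tau))\ge1/(2r_l)$. By (4) and (1),
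$$\sum_tP(g_t^2)\ge\eta^2r_l/8,\qquad\qquad\sum_t\gamma_1^2\ge\eta^2r_l^2/4.$$
The last identity in (1) now gives the claim.

A run of energy at most $E$ has total weight at most $3\Lambda E<\eta^22^L/8$, by (2). On such a run, with accurate tests, the top block therefore reaches $T_1$.

*Layer $L+1$ is negligible.* A value in this layer at step $t$ satisfies $\sum_{t'\le t}g_{t'}(x)^2>\eta^2r_L^2$. If $r_L^2=K2^L$, this is impossible by (2), and so $\mu^*=\mu_L$.

Otherwise $r_L=2^L$. Stop both processes just before the first query that would take the energy above $E$. Until then, Markov's inequality bounds the mass of layer $L+1$ by $\Lambda E/(\eta^2r_L^2)$. By Cauchy–Schwarz,
$$\sum_t(Pg_t^{L+1})^2\le\frac{(\Lambda E)^2}{\eta^2r_L^2}\le(\delta/4)^2.$$
The KL divergence between the stopped processes is at most half of this bound. By Pinsker's inequality they are within distance $\delta/8$. Adding the error terms proves the lemma. ∎

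To prove Theorem 2, run Sample$(L)$ and return the output of $\mathcal G$. Return an arbitrary output if the block ends before $T_1$, or once $C\Lambda^52^L/\delta=O(\Lambda^{12}E/\delta^2)$ users have been contacted. The latter happens with probability at most $\delta/4$, by Lemma 5 and Markov's inequality. Lemmas 5 and 6 give the stated distance.

## 5. Splitting a Joint Protocol

This section proves Theorem 1(b). We express a joint protocol as a weak protocol, divide its energy among the attributes, and compress each share by Theorem 2.

### 5.1 Passing to Centered Queries

The first step uses the rejection sampling of Bassily and Smith [8].

**Lemma 7.** *Let $\epsilon\le1$. An $\epsilon$-LDP protocol with $n\ge1$ users can be simulated within distance $\delta$, under every $P$, by a Gaussian weak protocol with step size $\epsilon/2$ and length at most $C(n/\delta)\log(n/\delta)$.*

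*Proof.* Fix an input $x_0$. To simulate the next randomizer $f$, draw $z$ publicly from $f(x_0)$. Let $a(x)$ be one quarter of the likelihood ratio of $f(x)$ to $f(x_0)$ at $z$. Accept $z$ with probability $Pa$. An attempt succeeds with probability exactly $1/4$, and an accepted $z$ has the law of the true report. So $\lceil8n/\delta\rceil$ attempts suffice, except with probability $\delta/2$.

We have $|a-1/4|\le\epsilon/2$ and $a\in[1/16,15/16]$. Ask the query $a-1/4$ a total of $\lceil C\log(n/\delta)\rceil$ times. Use the average answer plus $1/4$, clipped to $[0,1]$, as the acceptance probability. By the Gaussian tail bound, its mean differs from $Pa$ by at most $\delta^2/(20n)$. These errors sum to at most $\delta/2$. ∎

Independence divides the *variance* of a query among the attributes, but energy also includes its squared mean. The next lemma removes most of that mean, using the standard redundancy bound for mixtures (see [9]).

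**Lemma 8.** *Consider a Gaussian weak protocol with queries $h_t$ and step size $\gamma\le1/2$, on a domain of size at most $k$. There is another with the same length and output law, and with step size $2\gamma$, whose expected energy under every $P$ is at most*
$$3\,\mathbb E\sum_t\operatorname{Var}_P(h_t)+4\log k.$$

*Proof.* Fix the public coins. Let $Q_P$ be the law of the answers under $P$, and $Q_x$ their law under the point mass at $x$. Let $\bar Q$ be the uniform mixture of the $Q_x$. Let $c_t$ be the conditional mean of the $t$-th answer under $\bar Q$, given the earlier answers. It does not depend on $P$, and $|c_t|\le\gamma$. The new protocol asks $h_t-c_t$ and adds $c_t$ to the answer.

Under $\bar Q$, the next answer is conditionally sub-Gaussian about $c_t$ with variance proxy $1+\gamma^2\le2$. By the variational formula for KL divergence, the divergence of $\mathcal N(Ph_t,1)$ from this conditional law is at least $(Ph_t-c_t)^2/4$. The chain rule and $\bar Q\ge Q_x/k$ give, for every $x$,
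$$\frac14\,\mathbb E\sum_t(Ph_t-c_t)^2\le\mathrm{KL}(Q_P\|\bar Q)\le\log k+\frac12\,\mathbb E\sum_t\big(h_t(x)-Ph_t\big)^2.$$
Average over $x\sim P$, and use $P\big((h_t-c_t)^2\big)=\operatorname{Var}_P(h_t)+(Ph_t-c_t)^2$. ∎

### 5.2 Dividing the Energy

**Lemma 9.** *Suppose a Gaussian weak protocol solves the joint problem with error $\alpha$. Let it have step size at most $1/2$, length $T$, size $N$, and expected energy at most $V$ under every allowed distribution. For an integer $E_0\ge1$, put*
$$A=\big\lceil C\delta^{-2}\log^{12}\big(2T(N+E_0)/\delta\big)\big\rceil.$$
*Then each $\mathcal T_j$ has a $(b_j,K_j)$-protocol with error $\alpha+\delta$, where*
$$\sum_jb_j\le\frac{CA}{\delta^3}\Big(V+\min\{d,V\}(E_0+\log k)\Big),$$
$$K_j\le\max\{2,\lceil4N/E_0\rceil\},\qquad K_jb_j\le4AN+2b_j.$$

*Proof.* For $E>0$, a protocol has *budget $E$* if it is an $(AE,\max\{2,\lceil4N/E\rceil\})$-protocol. Budget 0 means a $(0,2)$-protocol. Let $E_j$ be the least multiple of $E_0$ such that $\mathcal T_j$ has a protocol with budget $E_j$ and error $\alpha+\delta$. The two bounds involving $K_j$ are then immediate. It remains to bound $\sum_jE_j$.

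*Restriction to one attribute.* Suppose the aggregator chooses $P_i$ for all $i\ne j$. It can then run the joint protocol on attribute $j$ alone, by asking $h_{t,j}(x_j)=\mathbb E[h_t\mid x_j]$ in place of $h_t$. The answers have the same law as in the joint protocol, and the energy is at most $N$. So Theorem 2 shows that $E_j\le N+E_0$.

*Hard priors.* Let $J=\{j:E_j>0\}$, and fix $j\in J$. A protocol with budget $E_j-E_0$ induces a stochastic matrix from the users' data to answers. These matrices form a bounded convex set in finite dimension, because public coins are allowed. The error under each distribution is linear in the matrix.

By the minimax theorem, there is a finitely supported prior on the family of $\mathcal T_j$ under which every such protocol has average error above $\alpha+\delta/2$. Choose arbitrary priors for $j\notin J$, and draw $P_1,\dots,P_d$ independently from the priors.

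*Shares of the energy.* Put $V_j=\mathbb E\sum_t\operatorname{Var}_{P_j}(h_{t,j})$. Under a product distribution, the centered functions $h_{t,j}$ are projections of $h_t$ onto mutually orthogonal subspaces. Hence $\sum_jV_j\le V$.

For $j\in J$, draw the other $P_i$ with public coins and restrict to attribute $j$. Lemma 8 gives a weak protocol of size $4N$ with average error at most $\alpha$ and average energy at most $3V_j+4\log k$.

If $E=E_j-E_0$ is positive, apply Theorem 2 with slack $\delta/4$. By Markov's inequality, this gives a protocol with budget $E$ and average error at most
$$\alpha+\frac\delta4+\frac{3V_j+4\log k}{E}.$$
This must exceed $\alpha+\delta/2$. Whether or not $E$ is positive, we conclude that
$$E_j\le E_0+\frac{12V_j+16\log k}{\delta}.\tag{6}$$

*The size of $J$.* Let $\Pi$ consist of the coins and answers of the joint weak protocol. Comparing its answers with pure noise gives
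$$I(P_1,\dots,P_d;\Pi)\le\tfrac12\,\mathbb E\sum_t(Ph_t)^2\le V/2.$$
The $P_j$ are independent, so $\sum_jI(P_j;\Pi)\le V/2$.

For $j\in J$, answering from an independent copy of $\Pi$ needs no users, and so has average error above $\alpha+\delta/2$. Answering from $\Pi$ itself has error at most $\alpha$. Pinsker's inequality gives $I(P_j;\Pi)\ge\delta^2/2$. Hence $|J|\le\min\{d,V/\delta^2\}$. Summing (6) over $J$ completes the proof. ∎

To prove Theorem 1(b), we may assume $n\ge1$. Lemma 7 with slack $\delta/2$ gives a weak protocol of size $N\le C\epsilon^2(n/\delta)\log(n/\delta)$. Apply Lemma 9 with slack $\delta/2$, $V=N$ and $E_0=\lceil4N/d\rceil$. Then $K_j\le\max\{2,d\}$ and $\min\{d,N\}E_0\le5N$, and the stated bound follows.

## 6. Applications

For a single task, let $b_K$ be the least $b$ for which it has a $(b,K)$-protocol. Let $b_\infty$ be the corresponding number for one-bit protocols with no privacy requirement.

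In this section $\lesssim$ hides factors polynomial in $1/\delta$ and in the logarithms of $d$, $k$, $1/\epsilon$ and the numbers of users involved. It also allows the error on the smaller side to be larger by $O(\delta)$. We write $\approx$ when both directions hold.

### 6.1 General Consequences

By *attribute sampling* we mean assigning a separate group of users to each attribute. By Theorem 1 with $d=1$, a task needs $\approx b_2/\epsilon^2$ users in its group.

**Corollary 1.** *For $d$ independent copies of any task, $n_\epsilon\approx d\,b_{2d}/\epsilon^2$. Moreover,*
$$b_2+d\sqrt{b_2}\ \lesssim\ \epsilon^2n_\epsilon\ \lesssim\ d\,b_2.$$

*Proof.* Part (a) of Theorem 1 with $K_j=2d$ gives the upper bounds. In part (b), all $K_j\le2d$, so all $b_j\ge b_{2d}$. This proves the first statement.

Fixing all attributes but one shows that $b_2\lesssim\epsilon^2n_\epsilon$. Next, take a non-private one-bit protocol with $b\ge1$ users, and flip each bit with probability $\delta/b$. The result is a $(b,\lceil b/\delta\rceil)$-protocol whose error is larger by at most $\delta$. Theorem 1 with $d=1$ then gives $b_2\lesssim b_\infty^2\le b_{2d}^2$. ∎

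**Corollary 2.** *Suppose each of the $d$ tasks satisfies $b_2\lesssim b_\infty$. Then attribute sampling is optimal up to the factors in $\lesssim$, whether or not the attributes are assumed independent. Conversely, if sampling is optimal for any number of independent copies of a task, then that task satisfies $b_2\lesssim b_\infty$.*

*Proof.* Sampling works under any dependence, and its number of users is $\lesssim\sum_jb_\infty(\mathcal T_j)/\epsilon^2\le S/\epsilon^2\lesssim n_\epsilon$. For the converse, take $d=\lceil b_\infty/\delta\rceil$. The bit flipping above gives $b_{2d}\lesssim b_\infty$, and Corollary 1 applies. ∎

**Corollary 3.** *Let $m$ be the fewest users of a non-private one-bit protocol for $d$ independent copies of a task. Then $m\approx d\,b_\infty$. If $d\ge b_\infty/\delta$, then also $n_\epsilon\approx m/\epsilon^2$.*

*Proof.* Clearly $m\le d\,b_\infty$. For the converse, flip bits to obtain an $(m,\lceil m/\delta\rceil)$-protocol on the product domain. Apply Lemma 1 with Gaussian answers and $\gamma=1/2$, and then Lemma 9 with $E_0=1$. The last statement follows from Corollary 1, because $b_{2d}\approx b_\infty$ for such $d$. ∎

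### 6.2 Examples

**Means, frequencies and medians.** At $\epsilon=1$, a mean in $[-1,1]$ or all frequencies of a categorical attribute can be estimated within $\tau$ using $\lesssim1/\tau^2$ users [1]. By binary search, so can a median with rank error $\tau$. These tasks need $\Omega(1/\tau^2)$ samples even without privacy. Thus $b_2\approx b_\infty$, and sampling is optimal for every mixture of them, with any individual accuracies.

**Tail thresholds.** Let the domain be $\{1,\dots,k\}$, let $p\le1/4$, and fix an error in $(0,1/2)$. Call $v$ correct if $P(x>v)\le2p$ and $P(x\ge v)\ge p$. Binary search with the estimates (3) gives $b_K\lesssim1/p+1/(Kp^2)$.

For the matching lower bound, compare the point mass at 1 with the distribution that moves mass $3p$ to 2. Their correct answers differ. One user contributes at most $3p$ to the distance between the transcripts, and at most $9p^2K$ to their KL divergence. Hence $b_K\approx1/p+1/(Kp^2)$, and
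$$n_\epsilon\approx\frac{d/p+1/p^2}{\epsilon^2}.$$
The lower bound in Corollary 1 is therefore attained for every $d$.

Independence cannot be dropped in this example. Suppose a user holds an unknown tuple in $\{1,2\}^d$ with probability $3p$, and the all-ones tuple otherwise. Solving the $d$ tasks means learning the entries of the unknown tuple. Folding the probability $3p$ into the randomizers gives an $O(p\epsilon)$-LDP protocol for users who all hold that tuple. By Theorem 1(b), this requires $\gtrsim d/(p^2\epsilon^2)$ users, as many as sampling.

## 7. Related Work

Harmony [1] and its successor [10] use attribute sampling for means, frequencies and gradients. Duchi, Jordan and Wainwright [2] prove minimax lower bounds for mean estimation and related problems. Duchi and Rogers [3] handle fully interactive protocols, building on the distributed data processing inequality of Braverman *et al.* [11]. Their general bound concerns product distributions in which each coordinate follows one of two laws with bounded likelihood ratio. Acharya *et al.* [12] give a framework for interactive lower bounds in parametric families. To our knowledge, no earlier result determines the joint cost of arbitrary tasks from their single-attribute costs.

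Zhou *et al.* [4] give near-optimal protocols for aggregating sparse vectors. Sparsity is also the source of the saving in our tail-threshold example. Theorem 1(b) shows that, for any task, no saving goes beyond what a one-bit report at privacy level $\log(2d)$ provides.

Arcolezi *et al.* [13] propose using an amplified budget of about $\log d$ on the sampled attribute, while sending fake values for the others. Our protocol is different, and its privacy guarantee covers changes to the whole tuple. Chen, Kairouz and Özgür [14] compare privacy and communication constraints for means and frequencies. For general tasks, the two constraints are known to be polynomially related through statistical queries [15, 16]. Joseph *et al.* [17] convert protocols in which each user's budgets sum to at most $\epsilon$ into sequential ones, at a constant-factor cost in privacy and expected users when $\epsilon\le1$. They also show that general full interaction is stronger.

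The outline of our lower bound, which restricts to one coordinate and then compresses, comes from information complexity [7, 18]. Garg, Ma and Nguyen [19] use such restrictions for distributed mean estimation. Rejection sampling over blocks of small information is due to Barak *et al.* [7]. The product estimator in the acceptance step is the Poisson estimator used for diffusions [20]. The new ingredients in Section 4 are the division of each query into layers with nested blocks, and the thresholds that let binary search sample a stopping time depending on $P$.

## 8. Conclusion

We have characterized the number of users needed for arbitrary tasks on independent attributes under sequentially interactive LDP. Up to logarithmic factors, it is $1/\epsilon^2$ times the cost of sampling one attribute and sending one bit at an amplified privacy level. This identifies when the sampling rule of Harmony is optimal and how much it can lose.

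The logarithmic factors are large, and we have not tuned the protocols for deployment. We do not know whether the term involving $\log k$ in Theorem 1(b) is necessary. Characterizations for arbitrarily dependent attributes and for fully interactive protocols are natural next steps.

## Appendix

**Lemma 10.** *Let $0<\kappa\le1\le\Lambda$. Let $Z_1,Z_2,\dots$ be i.i.d. complex random variables with mean $z$, where $|z|\le\kappa/8$, $|Z_i|\le U$ and $\mathbb E|Z_i|^2\le v$. Let $M$ be an independent Poisson variable with mean $m\ge C\Lambda(U/\kappa+v/\kappa^2)$, and put $W=\prod_{i\le M}(1+Z_i/m)$. Then*
$$\big|\mathbb E\operatorname{clip}_{[0,1+\kappa]}(\operatorname{Re}W)-\operatorname{Re}e^z\big|\le e^{-\Lambda}.$$

*Proof.* The Poisson generating function gives $\mathbb EW=e^z$ and $\mathbb E|W|^2\le\exp(2\operatorname{Re}z+v/m)\le e$.

Let $\Sigma=\sum_{i\le M}\log(1+Z_i/m)$. Since $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$, we have $|\mathbb E\Sigma|\le|z|+v/m\le\kappa/4$. The real and imaginary parts of $\Sigma$ are compound Poisson sums, with jumps at most $2U/m$ and variance at most $4v/m$. Bernstein's inequality gives $\Pr[|\Sigma-\mathbb E\Sigma|>\kappa/4]\le e^{-2\Lambda-1}$.

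Outside this event $|\Sigma|\le\kappa/2$, so $|W-1|\le\kappa$ and no clipping occurs. Clipping never changes $\operatorname{Re}W$ by more than $|W|$. The claim follows from Cauchy–Schwarz. ∎
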